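\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Open Question}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\lcm}{\operatorname{lcm}}
\newcommand{\BB}{\operatorname{BB}}
\newcommand{\cone}[2]{\langle #1\rangle_{#2}}

\title{Sharp Parameter Bounds for Parameterized Games\\ with Several Counters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Pauly's parameterized games, natural number parameters initialize counters that can be decremented and tested for zero. His main theorem asserts that a player who wins for some parameter values also wins for exponentially bounded ones. This is correct for one counter, but false for two. We determine the true bounds for several counters in terms of the number $m$ of counter access vertices, for arbitrary prefix-independent winning conditions.

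If no strongly connected component accesses two counters, then a parameter whose counter has $m_j$ access vertices need not exceed $\lcm\bigl(1,\ldots,\binom{m_j}{\lfloor m_j/2\rfloor}\bigr)+2^{m_j}-2$. This is optimal up to an additive $2^{m_j}$. If counters may share a component as long as only one player has choices in it, then the winning parameter values form a Presburger set. The optimal bound is then doubly exponential in $m$ for two counters, and triply exponential for three or more. Without any restriction, it is the busy beaver function at $2^{\Theta(m)}$, already for two counters of which one is accessed at a single vertex.

For parity games in the two restricted classes, statements with arbitrary quantification over the parameters are decidable.
\end{abstract}

\section{Introduction}

A strategy in a game on a finite graph often comes with a number attached, such as how long to wait before giving up. Pauly \cite{pauly} proposed \emph{parameterized games} as a setting for reasoning about all values of such numbers at once. Each parameter is loaded into a counter. At the access vertices of a counter, the token follows a green edge and decrements the counter if it is positive, and follows a red edge if it is zero.

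The main theorem of that paper \cite[Theorem 5]{pauly} says that if Player 1 wins for some parameter values, then she wins for values $x_j\le 2^{m_j}$, where $m_j$ is the number of access vertices of counter $j$. For several counters, this statement needs to be corrected before it can be improved.

\begin{example}\label{ex:counter}
Player 1 wants to reach a leaf $\top$, and loses at a leaf $\bot$. At the start, Player 2 selects one of two tests. The first is a green path through $r$ access vertices of counter 1 to $\top$, with all red edges going to $\bot$. The second is a green cycle through an access vertex $u$ of counter 1 and an access vertex $z$ of counter 2. It is entered at $u$, and the red edges go from $u$ to $\top$ and from $z$ to $\bot$.

Player 1 wins iff $r\le x_1\le x_2$. Since $m_2=1$, the choice $r=3$ contradicts the claimed bound $x_2\le 2$. Larger $r$ exclude every bound on $x_2$ that depends only on $m_2$.
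\end{example}

The gap lies in \cite[Lemma 16]{pauly}, which treats the other counters as if they still had their initial values when the play returns to a given counter.

Our aim is to find out what is true instead. The answer depends on what can meet inside a strongly connected component of the arena. If counters never meet, a bound in terms of $m_j$ alone exists, and we find it up to a factor $1+o(1)$. If counters meet only where a single player has choices, there is an elementary bound in terms of the total number of access vertices. Its height increases by one exponential between two and three counters. If two counters and both players meet, the bound is not computable. Each of these upper bounds comes with a matching lower bound (Theorem \ref{theo:main}). For a single counter, Pauly's bound stands, and we do not improve it.

The main tool is a lemma on iterating monotone boolean functions along lines in $\Z^N$, which is developed in Section \ref{sec:iteration}. The upper bounds follow in Section \ref{sec:upper}, and the games attaining them are built in Section \ref{sec:lower}. Section \ref{sec:application} returns to the applications for which parameterized games were introduced.

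\subsection{Related work}

From \cite{pauly} we take the view of a decrement as an application of a monotone function, the use of Sperner's theorem to bound cycle lengths, and the use of a cycle through the middle layer of the cube for lower bounds. Jan\v{c}ar, Osi\v{c}ka and Sawa \cite{jancar} study the existence of a winning initial value in countdown games. They obtain doubly exponential periods from one counter with decrements written in binary. Our decrements are by one, and the large periods come from the interaction of counters.

Undecidability in the unrestricted case is in line with known results. Petersen \cite{petersen} showed that emptiness is undecidable for alternating one-way two-head automata on unary input. Larsson and W\"astlund \cite{larsson} simulate cellular automata by modular games on two heaps. We use their idea of taking one counter as space and the other as time. What we add in this case is the rate of growth, and that one access vertex for the second counter suffices.

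One-player games fall under the classical theory of Parikh images \cite{parikh}, and Lemma \ref{lemma:oneplayer} adapts a normal form of Kopczy\'nski and To \cite{kopczynski}. Triply exponential numbers are familiar from Presburger arithmetic, in both upper \cite{oppen} and lower bounds \cite{fischer}, and the upper bounds extend to modulo counting quantifiers \cite{habermehl}. Lemma \ref{lemma:scan} is a quantifier elimination step in this tradition. Our three-counter construction borrows repeated squaring and forced divisibility from Fischer and Rabin \cite{fischer}. The new difficulty is to carry these out with only three variables, none of which can ever increase.

\section{Separated and tame games}

We recall the model of \cite{pauly}. An \emph{arena} is a finite directed graph without dead ends. Its vertices are partitioned into $V_1$, $V_2$ and the sets $V_c^1,\ldots,V_c^N$ of \emph{access vertices}. Each access vertex has exactly one red and one green outgoing edge. A \emph{configuration} is a pair $(v,x)$ of a vertex and a vector $x\in\N^N$. If $v\in V_i$, then Player $i$ picks an outgoing edge and $x$ is unchanged. If $v\in V_c^j$, then the play takes the red edge when $x_j=0$. Otherwise it takes the green edge, and $x$ becomes $x-e_j$, where $e_j$ is the $j$-th unit vector.

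A \emph{parameterized game} consists of an arena and a prefix-independent set $C$ of infinite vertex sequences, the plays won by Player 1. We do not assume determinacy. Let $W_v\subseteq\N^N$ be the set of those $x$ for which Player 1 has a winning strategy from $(v,x)$. We put $m_j=|V_c^j|$ and $m=\sum_j m_j$. Counters without access vertices can be dropped, so we assume $1\le N\le m$.

By a \emph{component} we mean a strongly connected component of the arena. Its \emph{exits} are the vertices outside it that are reached from it by one edge. A \emph{choice vertex} is a vertex in $V_1\cup V_2$ with at least two outgoing edges.

\begin{definition}
A game is \emph{separated} if each component meets at most one of the sets $V_c^j$. It is \emph{tame} if each component either meets at most one of the sets $V_c^j$, or has all its choice vertices owned by the same player.
\end{definition}

Separated games are tame, and so are one-player games. In a tame game, both the counter and the player in charge may change from one component to the next. We write
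\[
s(k)=\binom{k}{\lfloor k/2\rfloor},\qquad \Lambda(k)=\lcm(1,2,\ldots,s(k)).
\]
By the prime number theorem, $\ln\Lambda(k)\sim 2^k\sqrt{2/(\pi k)}$. Let $\BB(n)$ be the longest running time of a halting Turing machine with at most $n$ states and two tape symbols, started on a blank two-way infinite tape.

\begin{theorem}\label{theo:main}
Consider a parameterized game with starting vertex $v_0$, and let $W=W_{v_0}$.
\begin{enumerate}
\item Suppose that the game is separated. For each $j$ there are $T_j\ge0$ and a divisor $P_j$ of $\Lambda(m_j)$ with $T_j+P_j\le\Lambda(m_j)+2^{m_j}-1$ such that
\[
x\in W\iff x+P_je_j\in W\qquad\text{for all $x\in\N^N$ with } x_j\ge T_j.
\]
In particular, a non-empty $W$ contains some $x$ with
\[
x_j\le\Lambda(m_j)+2^{m_j}-2\qquad\text{for all } j.
\]
For every value of $m_1\geq 1$, there is a separated two-counter game in which $W\neq\emptyset$ and all $x\in W$ satisfy $x_1\ge\Lambda(m_1)-1$.

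\item Suppose that the game is tame. Then $W$ is definable in Presburger arithmetic. If $W\neq\emptyset$, it contains some $x$ with
\[
\|x\|_\infty\le 2^{2^{O(m)}}\quad\text{if } N\le2,\qquad\qquad \|x\|_\infty\le 2^{2^{2^{O(m)}}}\quad\text{for arbitrary } N.
\]
Up to the constants in the top exponents, the first bound is optimal for $N=2$, and the second is optimal already for $N=3$.

\item In any game, a non-empty $W$ contains some $x$ with $\|x\|_\infty\le\BB(2^{O(m)})$. Up to the constant in the exponent, this is optimal already for $N=2$ and $m_2=1$. For reachability games of this kind, it is undecidable whether $W\neq\emptyset$.
\end{enumerate}
The implied constants are absolute, and all lower bounds are witnessed by reachability games.
\end{theorem}

As in \cite{pauly}, the bounds depend neither on the winning condition nor on the number of vertices in $V_1\cup V_2$. Optimality is meant with respect to the numbers of access vertices.

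Both definitions mark a boundary. Once a component may contain two counters, Example \ref{ex:counter} rules out a bound of the form in Part 1, even if the component has no choice vertices. Once it may also contain choices of both players, Part 3 rules out every computable bound. The exponential bound of \cite{pauly} survives under a condition stronger than separation, see Proposition \ref{prop:survives}.

\section{Iterating monotone functions}\label{sec:iteration}

We begin with the only place where the winning condition matters for cutting a game into pieces.

\begin{lemma}\label{lemma:stop}
Let $S$ be a set of configurations. Modify the game by stopping each play at its first configuration in $S$, and awarding it to Player 1 iff she has a winning strategy from there in the original game. This does not change the configurations from which she has a winning strategy.
\end{lemma}
\begin{proof}
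By prefix-independence, a winning strategy in the original game remains winning after any history consistent with it. It therefore wins the modified game. Conversely, Player 1 can follow a winning strategy of the modified game until $S$ is reached, and then switch to a winning strategy from that configuration. The resulting plays lie in $C$, again by prefix-independence.
\end{proof}

The next lemma is the part of the argument of \cite{pauly} that we can retain. For a component $K$ with $k$ access vertices, let $w(x)\in\{0,1\}^k$ list the truth values of $x\in W_c$ for these vertices $c$. Let $\eta(x)$ list the truth values of $x\in W_u$ for the exits $u$ of $K$.

\begin{lemma}\label{lemma:recursion}
For each $v\in K$, the truth value of $x\in W_v$ is a monotone function of $(w(x),\eta(x))$. If all access vertices of $K$ lie in $V_c^j$, then there are a monotone function $\varphi$ and a function $\psi$ with
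\[
w(x)=\begin{cases}\varphi\bigl(w(x-e_j),\eta(x-e_j)\bigr)&\text{if }x_j>0,\\ \psi(\eta(x))&\text{if }x_j=0.\end{cases}
\]
\end{lemma}
\begin{proof}
Stop the play at the access vertices and exits of $K$. No counter is read or changed before then, so the stopped game depends only on $(w(x),\eta(x))$. Declaring more stopping vertices winning cannot spoil a winning strategy. This proves the first claim. Applying it to the green successors of the access vertices gives $\varphi$; if such a successor is an exit, its value is a coordinate of $\eta$. For $x_j=0$, stop only at the exits. All access vertices then take their red edges, and this game depends only on $\eta(x)$.
\end{proof}

\begin{lemma}\label{lemma:sperner}
If $F:\{0,1\}^k\to\{0,1\}^k$ is monotone, then $F^{r+\Lambda(k)}=F^r$ for all $r\ge2^k-1$.
\end{lemma}
\begin{proof}
After $2^k-1$ steps, every orbit has entered a cycle. If $u$ lies on a cycle and $u\le F^i(u)$, then $u\le F^i(u)\le F^{2i}(u)\le\cdots$. This chain returns to $u$, so $F^i(u)=u$. Cycles are thus antichains, and have length at most $s(k)$ by Sperner's theorem.
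\end{proof}

To combine the periods of several components without loss, we need some arithmetic. Put $B(k)=\Lambda(k)+2^k-1$.

\begin{lemma}\label{lemma:arith}
For all $k,l\ge0$, the product $\Lambda(k)\Lambda(l)$ divides $\Lambda(k+l)$, and $B(k)B(l)\le B(k+l)$.
\end{lemma}
\begin{proof}
Vandermonde's identity gives $s(k)s(l)\le s(k+l)$. So if $p^e\le s(k)$ and $p^f\le s(l)$ for a prime $p$, then $p^{e+f}\le s(k+l)$. This proves the divisibility.

For $n=0,\ldots,4$, the values of $\Lambda(n)$ are $1,1,2,6,60$ and those of $B(n)$ are $1,2,5,13,75$. This settles the inequality if $k+l\le4$ or $kl=0$.

For $n\ge5$ there is a prime $p\ge7$ with $s(n-1)<p\le s(n)$. For $n=5,6,7$, take $7,11,23$. For $n\ge8$ we have $s(n-1)\ge35$ and $s(n)\ge\frac32s(n-1)$, and Nagura \cite{nagura} showed that there is a prime strictly between $t$ and $6t/5$ whenever $t\ge25$. If $k,l\ge1$ and $k+l=n$, this prime divides $\Lambda(n)$ but not $\Lambda(k)\Lambda(l)$. Hence $\Lambda(n)\ge7\Lambda(k)\Lambda(l)$.

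Taking $l=1$ shows inductively that $\Lambda(n)\ge2^n$ for $n\ge4$. Together with the listed values, this gives $B(n)\le\frac52\Lambda(n)$ for all $n$. In the remaining cases, we conclude that $B(k)B(l)\le\frac{25}4\Lambda(k)\Lambda(l)\le\Lambda(k+l)\le B(k+l)$.
\end{proof}

In tame games, the winning sets can compare counters with each other, as in Example \ref{ex:counter}. We measure their complexity as follows.

\begin{definition}
For reals $t,t'$, write $t\approx_M t'$ if $t=t'$, or both exceed $M$, or both are less than $-M$. For positive integers $\alpha,M$ and $x,y\in\Z^N$, write $x\sim_{\alpha,M}y$ if $x\equiv y\pmod M$ and $a\cdot x\approx_M a\cdot y$ for all $a\in\Z^N$ with $\|a\|_\infty\le\alpha$. A function on $\Z^N$ is \emph{$(\alpha,M)$-simple} if it is constant on each class of $\sim_{\alpha,M}$. A set is $(\alpha,M)$-simple if its indicator function is.
\end{definition}

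There are finitely many classes, and each is Presburger definable. The $(\alpha,M)$-simple sets form a boolean algebra containing $\N^N$ and the sets $\{x\mid x_j=0\}$. Simplicity persists if $\alpha$ is increased or $M$ is replaced by a multiple. Moreover, since $M(1+\alpha\beta)-\alpha\beta\ge M$ for $\beta\in\N$,
\begin{equation}\label{eq:shift}
\text{if $X$ is $(\alpha,M)$-simple and $\|b\|_1\le\beta$, then $X+b$ is $(\alpha,M(1+\alpha\beta))$-simple.}
\end{equation}

\begin{lemma}\label{lemma:scan}
Let $1\le k\le m\le\alpha$, and let $d\in\N^N$ with $1\le\|d\|_1\le m$. Let $x\mapsto f_x$ be an $(\alpha,M)$-simple function from $\Z^N$ to the monotone self-maps of $\{0,1\}^k$, such that $f_x$ is a constant map whenever $x\notin\N^N$. Suppose that $w:\Z^N\to\{0,1\}^k$ satisfies $w(x)=f_x(w(x-d))$ for all $x$. Then $w$ is $(\alpha',M')$-simple, where $H=m\alpha$ and
\[
M'=M\cdot\Lambda(m)\cdot(2^m+3)\cdot H^2\cdot H!,\qquad
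\alpha'=\begin{cases}\alpha&\text{if }N\le2,\\2m\alpha^2&\text{otherwise.}\end{cases}
\]
\end{lemma}
\begin{proof}
Let $x\sim_{\alpha',M'}y$. We compare the two words $f_xf_{x-d}f_{x-2d}\cdots$ and $f_yf_{y-d}f_{y-2d}\cdots$, and show that they differ only in the lengths of long periodic stretches.

For each $a\in\Z^N$ with $\|a\|_\infty\le\alpha$ and $a\cdot d\ne0$, put $t_a(x)=(a\cdot x)/(a\cdot d)$. Note that $|a\cdot d|\le H$, and that
\[
a\cdot(x-td)=(a\cdot d)\,(t_a(x)-t).
\]
Add one further index $*$, with $t_*=0$, and let $G=(2^m+3)M$. For all indices $a,b$ we claim that
\begin{equation}\label{eq:times}
t_a(y)-t_a(x)\in M\Lambda(m)\Z,\qquad t_a(x)-t_b(x)\approx_G t_a(y)-t_b(y).
\end{equation}
The first statement holds because $x\equiv y\pmod{M'}$ and $a\cdot d$ divides $H!$. For the second, let $a,b\ne *$. Then
\[
t_a(x)-t_b(x)=\frac{c\cdot x}{(a\cdot d)(b\cdot d)},\qquad\text{where } c=(b\cdot d)a-(a\cdot d)b.
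\]
We have $\|c\|_\infty\le2m\alpha^2$ and $c\cdot d=0$. If $N\le2$, the latter forces $c$ to be zero or an integer multiple of the primitive vector orthogonal to $d$, whose entries are at most $m\le\alpha$ in absolute value. In all cases we get $c\cdot x\approx_{M'}c\cdot y$. The claim follows from $M'/H^2\ge G$. If $b=*$, use $a\cdot x\approx_{M'}a\cdot y$ directly.

Sort the indices by $t_a(x)$, and cut the list into \emph{clusters} wherever two consecutive values differ by more than $G$. By \eqref{eq:times}, the same procedure for $y$ gives the same clusters in the same order. Moreover, each cluster $J$ has a number $\delta_J\in M\Lambda(m)\Z$ with $t_a(y)=t_a(x)+\delta_J$ for all $a\in J$. For the cluster of $*$ we have $\delta_J=0$. The \emph{window} of $J$ for $x$ is the set of integers $t$ with
\[
\min_{a\in J}t_a(x)-M\le t\le\max_{a\in J}t_a(x)+M.
\]
The window for $y$ is its translate by $\delta_J$.

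If $t$ is in the window of $J$ for $x$, then $x-td\sim_{\alpha,M}y-(t+\delta_J)d$. Indeed, the two points are congruent modulo $M$. Linear forms with $a\cdot d=0$ do not depend on $t$. For $a\in J$, the form takes the same value at both points. For $a$ in another cluster, the numbers $t_a(x)-t$ and $t_a(y)-t-\delta_J$ have the same sign, and their absolute values exceed $G-M\ge M$. So the two words agree on corresponding windows.

Now consider the stretch between the windows of consecutive clusters $J$ and $J'$. Here every $t_a(x)-t$ has absolute value greater than $M$ and a fixed sign, and the signs are the same on the corresponding stretch for $y$. Both stretches are therefore $M$-periodic, and they begin with the same $M$ letters. Each has length at least $G-2M-1\ge2^mM$, and the lengths differ by $\delta_{J'}-\delta_J\in M\Lambda(m)\Z$. Their compositions thus have the form $F^r\circ F'$ and $F^{r'}\circ F'$, with $F$ monotone, $r,r'\ge2^m$ and $r\equiv r'\pmod{\Lambda(m)}$. As $\Lambda(k)$ divides $\Lambda(m)$, they are equal by Lemma \ref{lemma:sperner}.

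It follows that the two words have the same composition from $t=0$ to the end of the last window. The last integer $t$ of that window exceeds $t_{e_j}(x)$ for some $j$ with $d_j>0$. So $x-td\notin\N^N$, and the composition is a constant map. Its value is both $w(x)$ and $w(y)$.
\end{proof}

\begin{corollary}\label{cor:ray}
With $\alpha$, $d$, $\alpha'$, $M'$ as in Lemma \ref{lemma:scan}, if $X\subseteq\N^N$ is $(\alpha,M)$-simple, then $X+\N d$ is $(\alpha',M')$-simple.
\end{corollary}
\begin{proof}
Take $k=1$, with $f_x=1$ on $X$, $f_x$ the identity on $\N^N\setminus X$, and $f_x=0$ elsewhere.
\end{proof}

\section{Proving the upper bounds}\label{sec:upper}

We first record when the original bound holds. The proof is Pauly's, with the missing hypothesis supplied.

\begin{proposition}\label{prop:survives}
Suppose that there are no $i\ne j$ such that some path visits $V_c^i$, then $V_c^j$, and then $V_c^i$ again. If $W_{v_0}\neq\emptyset$, then it contains some $x$ with $x_j<2^{m_j}$ for all $j$.
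\end{proposition}
\begin{proof}
Fix $j$ and the values of the other parameters. Let $w(t)\in\{0,1\}^{m_j}$ record from which vertices of $V_c^j$ Player 1 wins with these values and $x_j=t$. When a play arrives in $V_c^j$, any other counter that has been changed will never be read again. By Lemma \ref{lemma:stop}, whether she wins from a given vertex with $x_j=t$ is thus a fixed function of $w(t)$. In particular, this holds for $v_0$, and $w(t+1)$ is a fixed function of $w(t)$. So every value of $w$ occurs for some $t<2^{m_j}$. Apply this to each $j$ in turn.
\end{proof}

For the first two parts of the main theorem, we process the components in an order in which every component comes after the components of its exits.

\subsection{Separated games}

\begin{proof}[Proof of the upper bound in Theorem \ref{theo:main}(1)]
Fix $j$. Call a function on $\N^N$ \emph{$(T,P)$-periodic} if it agrees at $x$ and $x+Pe_j$ whenever $x_j\ge T$, and likewise for sets. We maintain the following invariant. If the processed components contain $l$ vertices of $V_c^j$, then all their sets $W_v$ are $(T,P)$-periodic, for common $T,P$ with $P\mid\Lambda(l)$ and $T+P\le B(l)$. Initially, $T=0$ and $P=1$.

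Suppose that the next component $K$ does not meet $V_c^j$. Stop the play at the exits of $K$. For $x_j\ge T$, the initial values $x$ and $x+Pe_j$ allow the same plays, and the counter values differ by $Pe_j$ throughout. The outcomes at the exits agree by the invariant. So we can keep $T$ and $P$.

Otherwise $K$ has $k\ge1$ access vertices, all in $V_c^j$. Fix the other coordinates, and regard $w$ and $\eta$ as functions of $t=x_j$. By Lemma \ref{lemma:recursion}, $w(t+1)=f_t(w(t))$ for the monotone maps $f_t=\varphi(\cdot,\eta(t))$. These satisfy $f_{t+P}=f_t$ for $t\ge T$. With $F=f_{T+P-1}\circ\cdots\circ f_T$ we get $w(T+rP)=F^r(w(T))$. Put
\[
T'=T+(2^k-1)P,\qquad P'=\Lambda(k)P.
\]
Lemma \ref{lemma:sperner} gives $w(T'+P')=w(T')$, and then $w(t+P')=w(t)$ for all $t\ge T'$ by induction. The numbers $T',P'$ do not depend on the fixed coordinates. By Lemma \ref{lemma:recursion}, all $W_v$ with $v\in K$ are $(T',P')$-periodic, and so are the earlier sets. By Lemma \ref{lemma:arith}, $P'\mid\Lambda(k+l)$ and
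\[
T'+P'=T+B(k)P\le B(k)B(l)\le B(k+l).
\]
At the end, $l=m_j$. Each coordinate of a point in $W$ can now be reduced below $T_j+P_j$.
\end{proof}

\subsection{Tame games}

A component controlled by one player can be replaced by few applications of Corollary \ref{cor:ray}. Put $\beta=(m+2)^{2m+4}$.

\begin{lemma}\label{lemma:oneplayer}
Let $K$ be a component with $k\ge1$ access vertices whose choice vertices all belong to one player, and let $v\in K$. Then $W_v$ or $\N^N\setminus W_v$ is a finite union of sets
\[
Y+b+\N d_1+\cdots+\N d_r.
\]
Here $r\le k$, the vectors $b,d_i\in\N^N$ satisfy $\|b\|_1\le\beta$ and $1\le\|d_i\|_1\le k$, and $Y\subseteq\N^N$ is a boolean combination of the sets $\{y\mid y_j=0\}$ and the sets $W_u$ for exits $u$.
\end{lemma}
\begin{proof}
If the choice vertices belong to Player 1, let $U_u=W_u$ for every vertex $u$, and call the plays in $C$ \emph{favourable}. Otherwise let $U_u=\N^N\setminus W_u$, and call the plays outside $C$ favourable. By Lemma \ref{lemma:stop}, $x\in U_v$ iff some play from $(v,x)$ either leaves $K$ at a configuration $(u,y)$ with $y\in U_u$, or stays in $K$ and is favourable.

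For exits $u$, put $Y_u=U_u$. For $u\in K$, let $Y_u$ be the set of those $y$ for which some favourable play from $(u,y)$ stays in $K$ and takes no green edge. Membership in this set depends only on which coordinates of $y$ vanish. Every play takes only finitely many green edges, and $C$ is prefix-independent. So $x\in U_v$ iff some configuration $(u,y)$ with $y\in Y_u$ can be reached from $(v,x)$ along a path whose vertices lie in $K$, except possibly the last.

Call a path $\pi$ \emph{consistent} if it never takes a green edge of a counter after a red edge of the same counter. Let $g(\pi)\in\N^N$ count its green edges, and let $Z(\pi)$ be the set of counters of which it takes a red edge. The path can be played from $x$ iff it is consistent, $y=x-g(\pi)$ is non-negative, and $y_j=0$ for all $j\in Z(\pi)$. Therefore
\[
U_v=\bigcup_{u,Z}\Bigl(\{y\in Y_u\mid y_j=0\text{ for all }j\in Z\}+\Gamma_{u,Z}\Bigr),
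\]
where $\Gamma_{u,Z}$ collects the vectors $g(\pi)$ of the consistent such paths from $v$ to $u$ with $Z(\pi)=Z$.

Fix $u$ and $Z$. The set $\Gamma_{u,Z}$ consists of the weights of the source-to-sink paths in the following auxiliary graph. Apart from source and sink, its nodes are pairs $(c,Z')$, where $c$ is an access vertex of $K$ and $Z'$ is the set of counters found to be zero so far. An arc from $(c,Z')$ with $c\in V_c^j$ stands for an edge out of $c$, followed by a path up to the next access vertex or to the end. A red edge has weight $0$ and adds $j$ to $Z'$. A green edge has weight $e_j$ and requires $j\notin Z'$. Arcs from the source have weight $0$ and stand for the initial segment before any access. Arcs into the sink require that the path ends in $u$ with $Z'=Z$.

As $Z'$ can only grow, a path in this graph visits at most $q=k(k+1)+2$ different nodes, and a simple cycle has length at most $k$. Cut a source-to-sink path at the first visit to each node, and delete simple cycles from each piece. This leaves a path of length at most $q^2$ through the same set of nodes. Let $b_0$ be its weight, and let $D$ be the set of non-zero weights of simple cycles on these nodes. Then $b_0+\sum_{d\in D}\N d$ contains the weight of the original path, and is contained in $\Gamma_{u,Z}$.

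The vectors in $D$ have $\ell_1$-norm at most $k$ and are supported on a common set of at most $k$ coordinates. In particular, $|D|\le(k+1)^k$. Write a given vector as $\sum_{d\in D}\lambda_dd$ with $\lambda\in\N^D$ lexicographically least, and let $D'=\{d\mid\lambda_d\ge k^k\}$. If $D'$ were linearly dependent, Cramer's rule would give a non-zero integer relation $\mu$ on $D'$ with all $|\mu_d|\le k^k$. One of $\lambda\pm\mu$ would then contradict the choice of $\lambda$. Hence $|D'|\le k$. Finally, $b=b_0+\sum_{d\notin D'}\lambda_dd$ satisfies $\|b\|_1\le q^2+(k+1)^kk^{k+1}\le\beta$. So $\Gamma_{u,Z}$ is a union of finitely many sets $b+\sum_{d\in D'}\N d$ of the required form.
\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem \ref{theo:main}(2)]
We maintain a pair $(\alpha,M)$ for which all processed sets $W_v$ are simple, starting from $(m,1)$. A \emph{shift} updates this pair as in \eqref{eq:shift}, with our fixed $\beta$. A \emph{scan} updates it as in Lemma \ref{lemma:scan}. Neither update depends on the particular set or vector involved. Let the next component $K$ have $k$ access vertices.

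If $k=0$, then by Lemma \ref{lemma:recursion} its sets $W_v$ are boolean combinations of earlier ones, and no update is needed.

If $k\geq 1$ and $K$ accesses only counter $j$, extend $w$ by zero outside $\N^N$. By Lemma \ref{lemma:recursion}, $w(x)=f_x(w(x-e_j))$. Here $f_x$ is the constant $0$ outside $\N^N$, the constant $\psi(\eta(x))$ if $x_j=0$, and $\varphi(\cdot,\eta(x-e_j))$ otherwise. After one shift, $x\mapsto f_x$ is simple. After one scan, $w$ is simple, and hence so are all $W_v$ with $v\in K$.

In the remaining case, Lemma \ref{lemma:oneplayer} applies. By Corollary \ref{cor:ray}, one shift and $k$ scans make all terms of all the unions simple.

In total we use at most $m$ shifts and $m$ scans. For $N\le2$, the value $\alpha=m$ never changes. In general, a scan squares $2m\alpha$, so at the end $\alpha\le(2m^2)^{2^m}$. With $H=m\alpha$ for the final $\alpha$, we obtain
\[
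M\le\bigl(\Lambda(m)\,(2^m+3)\,H^2\,H!\,(1+\alpha\beta)\bigr)^m.
\]
Since $\Lambda(m)\le2^{m2^m}$, this is $2^{2^{O(m)}}$ for $N\le2$, and $2^{2^{2^{O(m)}}}$ in general. Being simple, $W$ is Presburger definable.

If $W\neq\emptyset$, it contains a class of $\sim_{\alpha,M}$. Write the points of this class as $x=r+Mz$, with a fixed $r\in\{0,\ldots,M-1\}^N$. The class is cut out by conditions $a\cdot x=t$ with $|t|\le M$, and $a\cdot x\ge M+1$. Dividing by $M$ and rounding gives an integer system $Az\le b$ whose entries have absolute value at most $N\alpha+3$. By \cite[Theorem 17.1]{schrijver}, such a system with an integer solution has one with $\|z\|_\infty\le(N+1)\Delta$, where $\Delta$ bounds the absolute values of the subdeterminants of $[A\ b]$. We can take $\Delta=(N+1)!\,(N\alpha+3)^{N+1}$. As $N\le m$, the resulting $x$ obeys the stated bounds.
\end{proof}

\subsection{Arbitrary games}

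\begin{proof}[Proof of the upper bound in Theorem \ref{theo:main}(3)]
Let $\omega(x)\in\{0,1\}^{m+1}$ list the truth values of $x\in W_v$ for $v=v_0$ and for the green successors $v$ of the $m$ access vertices. For $c\in V_c^j$, let $\iota_c(x)=\mathrm{red}$ if $x_j=0$. Otherwise, let $\iota_c(x)$ be the bit of $\omega(x-e_j)$ that belongs to the green successor of $c$.

Stop each play just before its first green edge. Lemma \ref{lemma:stop} shows that $\omega(x)=\Phi(\iota(x))$ for a fixed function $\Phi:\{\mathrm{red},0,1\}^m\to\{0,1\}^{m+1}$. So the table of $\Phi$ and the numbers $m_j$ suffice to compute $\omega$ recursively. A Turing machine with $2^{O(m)}$ states can write down these data, and then run a fixed program that searches for $x\in W$ in order of increasing $\|x\|_\infty$. If $W\ne\emptyset$, it halts, and it takes at least $\min_{x\in W}\|x\|_\infty$ steps.
\end{proof}

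\section{Games attaining the bounds}\label{sec:lower}

All games in this section have two leaves $\top$ and $\bot$, and Player 1 wants to reach $\top$. Every cycle other than the loops at the leaves contains a green edge, so all plays end in a leaf. The set $W_v$ is the union of the sets of the successors of $v$ if $v\in V_1$, and their intersection if $v\in V_2$. We call the truth value of $x\in W_v$ the \emph{value} of $v$ at $x$.

Any monotone function of the values of given vertices is the value of a \emph{gadget} without access vertices, namely its disjunctive normal form \cite[Theorem 8]{pauly}. To compute arbitrary functions, we use the standard double-rail \emph{code} of a number, which consists of its binary digits and their negations. Codes are pairwise incomparable, so every function of codes extends to a monotone function. A \emph{register} on counter $j$ is a group of vertices in $V_c^j$ whose values form a code. Their red edges lead to leaves and fix the content at $x_j=0$. Their green edges lead to gadgets that compute the content at $x+e_j$ from values at $x$.

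\subsection{Separated games}

\begin{proposition}\label{prop:separatedlower}
For each $\ell\ge1$ there is a separated game with $m_1=\ell$, $m_2=2\ell+1$ and
\[
W_{v_0}=\{x\in\N^2\mid \Lambda(\ell)\text{ divides }x_1+1\text{, and }s(\ell)\text{ divides }x_2+1\}.
\]
\end{proposition}
\begin{proof}
Let $s=s(\ell)$, and let $A_0,\ldots,A_{s-1}$ be the subsets of $\{1,\ldots,\ell\}$ of size $\lfloor\ell/2\rfloor$. A register with $2\ell$ vertices on counter 2 holds $q=1+(x_2\bmod s)$.

Let $V_c^1=\{u_1,\ldots,u_\ell\}$, and write $U(x)=\{i\mid x\in W_{u_i}\}$. The red edge of $u_i$ leads to $\top$ if $i\in A_0$, and to $\bot$ otherwise. Its green edge leads to a gadget for the condition
\[
\exists r<q:\quad A_r\subseteq U\ \text{ and }\ i\in A_{(r+1)\bmod q},
\]
which is monotone in $U$. The sets $A_r$ are incomparable, so induction on $x_1$ gives $U(x)=A_{x_1\bmod q}$. Hence a gadget $g$ for $A_{q-1}\subseteq U$ has value $1$ iff $q$ divides $x_1+1$.

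Add a vertex $h\in V_2$ with edges to $g$ and to a new vertex $c\in V_c^2$. The red edge of $c$ leads to $\top$, and its green edge to $h$. Then $x\in W_h$ iff $(x_1,t)\in W_g$ for all $t\le x_2$. Let $v_0$ be a gadget for the conjunction of $h$ and $q=s$. Its winning set is as claimed.

The register for $q$ cannot reach any $u_i$, and neither can reach $c$. So the game is separated.
\end{proof}

This completes Theorem \ref{theo:main}(1), and shows that the period $\Lambda(m_j)$ is attained exactly. As $m=3\ell+1$, it also proves optimality for $N=2$ in Theorem \ref{theo:main}(2). For $\ell=4$, the least winning value of $x_1$ is $59$, so the bound of \cite{pauly} fails even for separated games.

\subsection{Tame games with three counters}

\begin{proposition}\label{prop:triple}
For each $k\ge1$ there is a tame three-counter game with $O(k)$ vertices such that $W_{v_0}\neq\emptyset$ and every $x\in W_{v_0}$ satisfies $x_1\ge2^{2^{2^k}}$.
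\end{proposition}

We describe the game by a \emph{program}, which is a list of subsets of $\N^3$. Each entry is one of the following:
\begin{itemize}
\item a singleton $\{b\}$, at cost $1+\|b\|_1$;
\item a union or intersection of two earlier entries, or the complement of one, at cost $1$;
\item $X+\N d$ for an earlier entry $X$ and $d\in\N^3\setminus\{0\}$, at cost $\|d\|_1$.
\end{itemize}
A program of total cost $c$ yields a tame game with $O(c)$ vertices in which each entry is a winning set. To see this, keep one vertex for each entry and one for its complement. The second is built from the first by exchanging the players, the leaves, and earlier entries with their complements. A singleton is tested by a path of access vertices. For $X+\N d$, take a vertex of Player 1 with an edge to the vertex for $X$, and an edge into a cycle that returns to it. This cycle has $d_j$ vertices in $V_c^j$, which are left by green edges, and their red edges lead to $\bot$. No component has more than one choice vertex.

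Presburger sets are finite unions of sets $\{b\}+\N d_1+\cdots+\N d_r$ \cite{ginsburg}. So any fixed linear condition is available at constant cost.

It is convenient to postpone questions of divisibility. A \emph{cone} is a subset of $\Q_{>0}^3$ that is closed under positive scaling. A set $X\subseteq\N^3$ \emph{represents} a cone $\mathcal C$ if $X\subseteq\mathcal C$, and each $p\in\mathcal C$ satisfies $r!\,p\in X$ for all large $r$. Representation is preserved by unions and intersections, and $X+\N d$ represents $\mathcal C+\Q_{\ge0}d$. A cone defined by fixed homogeneous linear conditions is represented by its integer points. We say that we \emph{have} a cone if some entry of our program represents it. Let
\[
\mathcal R=\{p\in\Q_{>0}^3\mid p_i\le4p_j\text{ for all }i,j\}.
\]
For a cone $\mathcal C\subseteq\mathcal R$, let $\exists_i\,\mathcal C$ be the set of points of $\mathcal R$ that agree with some point of $\mathcal C$ outside coordinate $i$. Counters cannot increase, but on cones we can make room by shrinking the other two.

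\begin{lemma}\label{lemma:exists}
From a cone $\mathcal C\subseteq\mathcal R$ we obtain $\exists_i\,\mathcal C$ at constant cost.
\end{lemma}
\begin{proof}
By symmetry, let $i=3$. Write ${\uparrow_j}\mathcal D=\mathcal D+\Q_{\ge0}e_j$. Let $\mathcal H_1$, $\mathcal H_2$, $\mathcal H_3$ be the cones on which $8p_3$ equals $p_1+p_2$, $16p_1+p_2$ and $16p_1+16p_2$, respectively. We claim that
\[
\exists_3\,\mathcal C=\mathcal R\cap{\uparrow_3}\bigl(\mathcal H_1\cap{\uparrow_1}(\mathcal H_2\cap{\uparrow_2}(\mathcal H_3\cap{\uparrow_3}\mathcal C))\bigr).
\]
Starting from $(x,y,z)\in\mathcal R$, the right-hand side asks for four successive decreases ending in $\mathcal C$. The three planes force them to be
\[
(x,y,z)\to\bigl(x,y,\tfrac{x+y}8\bigr)\to\bigl(\tfrac x{16},y,\tfrac{x+y}8\bigr)\to\bigl(\tfrac x{16},\tfrac y{16},\tfrac{x+y}8\bigr)\to\bigl(\tfrac x{16},\tfrac y{16},\tfrac{z'}{16}\bigr)
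\]
for some $z'$. The last point lies in $\mathcal C$ iff $(x,y,z')$ does. Conversely, if $(x,y,z')\in\mathcal C$, then all four steps are decreases, since $x+y\le8z$ and $z'\le2(x+y)$ in $\mathcal R$.
\end{proof}

For $Q\subseteq\Q\cap[1,4]$ and $i\ne j$, put $\cone Q{ij}=\{p\in\mathcal R\mid p_j/p_i\in Q\}$. We say that we have $Q$ if we have $\cone Q{12}$. Arithmetic operations on sets are meant elementwise, and intervals consist of rationals.

\begin{lemma}\label{lemma:slopes}
From $Q$ and $Q'$ we obtain, at constant cost, all the cones $\cone Q{ij}$ and the sets
\[
Q\cup Q',\qquad QQ'\cap[1,4],\qquad(Q+Q'-1)\cap[1,4],\qquad(\lambda Q+\mu)\cap I.
\]
Here $\lambda,\mu$ are fixed rationals, and $I\subseteq[1,4]$ is a fixed interval with rational endpoints.
\end{lemma}
\begin{proof}
For $\{i,j,l\}=\{1,2,3\}$ we have
\[
\cone Q{il}=\exists_j\bigl(\cone Q{ij}\cap\{p_j=p_l\}\bigr),\qquad\cone Q{lj}=\exists_i\bigl(\cone Q{ij}\cap\{p_i=p_l\}\bigr).
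\]
These substitutions lead from $(1,2)$ to all pairs of indices. Unions are immediate, and the other three sets are given by
\begin{gather*}
\exists_3\bigl(\cone Q{13}\cap\cone{Q'}{32}\bigr),\\
\exists_3\Bigl(\cone Q{13}\cap\bigl((\cone{Q'}{12}\cap\{p_3=p_1\})+\Q_{\ge0}(0,1,1)\bigr)\Bigr),\\
\cone I{12}\cap\exists_3\bigl(\cone Q{13}\cap\{p_2=\lambda p_3+\mu p_1\}\bigr).
\end{gather*}
In the second line, the inner sum consists of the multiples of the points $(1,q'+t,1+t)$ with $q'\in Q'$ and $t\ge0$. The intersection then selects $1+t\in Q$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:triple}]
Let $\varepsilon_k=2^{-2^k}$, $E_k=\{1+\varepsilon_k\}$ and $Q_k=\varepsilon_k\Z\cap[1,2]$. The sets $E_0$ and $Q_0$ have constant cost. We claim that
\[
E_{k+1}=2-\tfrac12E_k(4-2E_k),\qquad Q_{k+1}=[1,2]\cap\bigcup_{c=0}^3(E_kQ_k+Q_k-1-c).
\]
The first identity is $(1+\varepsilon_k)(1-\varepsilon_k)=1-\varepsilon_k^2$. For the second, $E_kQ_k+Q_k-1$ is contained in $\varepsilon_k^2\Z\cap(1,4]$, so it suffices to show that it meets every residue of $\varepsilon_k^2\Z$ modulo $1$. Given $r\in\varepsilon_k^2\Z$, pick $q\in Q_k$ with $r-\varepsilon_kq\in\varepsilon_k\Z$. Then $r-(1+\varepsilon_k)q\in\varepsilon_k\Z$, and this is congruent modulo $1$ to some element of $Q_k$.

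The sets $4-2E_k$, $E_k(4-2E_k)$ and $E_kQ_k$ lie in $[1,4]$ as well. By Lemma \ref{lemma:slopes}, each step from $k$ to $k+1$ has constant cost. So at cost $O(k)$ we have both $Q_k$ and
\[
(1,1+\varepsilon_k]=(1,2]\cap\tfrac12\bigl(E_k\cdot[1,2]\bigr).
\]

Put $L=1/\varepsilon_k=2^{2^k}$. Let the entry $X$ represent $\cone{Q_k}{21}\cap\{p_2=p_3\}$, and let the entry $Y$ represent $\cone{(1,1+\varepsilon_k]}{32}$. Every point of $X$ has the form
\[
p(n,i)=(n,\,nL/i,\,nL/i)\qquad\text{with } n\geq 1,\ L\le i\le2L.
\]
Every point of $Y$ satisfies $1<p_2/p_3\le1+1/L$. We finish the program with the following subsets of $\N^3$:
\begin{align*}
S&=\bigl((X+\N e_2)\cap Y\bigr)+\N e_3,\\
F&=(X\cap\{p_1<2p_2\})\setminus S,\\
W&=(X\cap\{p_1=p_2\})\setminus\bigl(F+\N(0,1,1)\bigr).
\end{align*}
A point $(n,x,x)$ lies in $S$ iff there is some $x'$ with $(n,x,x')\in Y$ and $(n,x',x')\in X$. The set $W$ consists of those $(n,n,n)\in X$ for which every $p(n,i)\in X$ with $i<2L$ lies in $S$.

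Let $n=r!$ for large $r$. Then all $p(n,i)$ lie in $X$, and all $(n,nL/i,nL/(i+1))$ with $L\le i<2L$ lie in $Y$, because only finitely many rays are involved. So $W\ne\emptyset$.

Conversely, let $(n,n,n)=p(n,L)\in W$. If $p(n,i)\in X$ and $i<2L$, then $p(n,i)\in S$. So there is some $p(n,i')\in X$ with $1<i'/i\le1+1/L$. This gives $i<i'<i+2$, that is, $i'=i+1$. By induction, $nL/i$ is an integer for all $L\le i\le2L$. We now use an identity as in \cite{nair}, obtained by expanding $\int_0^1t^{L-1}(1-t)^L\,dt$:
\[
\frac1{L\binom{2L}L}=\sum_{l=0}^L\frac{(-1)^l}{L+l}\binom Ll.
\]
Multiplying by $nL$ shows that $\binom{2L}L$ divides $n$. Hence $n\ge2^L$.
\end{proof}

This completes Theorem \ref{theo:main}(2).

\subsection{Arbitrary games with two counters}

\begin{proposition}\label{prop:turing}
From a two-symbol Turing machine with $n\ge2$ states we can compute a two-counter game with $m_1=O(\log n)$ and $m_2=1$, such that $W_{v_0}\ne\emptyset$ iff the machine halts on the blank tape. For every $x\in W_{v_0}$, the value $x_2$ is at least the running time.
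\end{proposition}
\begin{proof}
The content of a cell is its symbol, together with the state if the head is there. Number the possible contents $0,\ldots,g-1$, where $g=O(n)$. The head starts at cell $0$, and a halted machine keeps its configuration. Let $\gamma(i,t)$ be the content of cell $i-2t$ at time $t$. It is blank for $i<0$, and there is a local rule $\delta$ with
\[
\gamma(i,t+1)=\delta\bigl(\gamma(i-3,t),\gamma(i-2,t),\gamma(i-1,t)\bigr).
\]

Write $x=(gi+p,\,t)$ with $0\le p<g$. We arrange for the following to hold at every $x$.
\begin{itemize}
\item The only vertex $z\in V_c^2$ has value $1$ iff $p=\gamma(i,t)$.
\item Registers on counter 1 hold $p$, a flag for $i=0$, and $R_h=\gamma(i-h,t)$ for $h=1,2,3$.
\item A further group $R_0$ of vertices in $V_c^1$ holds the code of $\gamma(i,t)$ if $\gamma(i,t)<p$, and is all zero otherwise.
\end{itemize}
The red edges of the vertices in $V_c^1$ set $p=0$, raise the flag, make $R_1,R_2,R_3$ blank and set $R_0$ to zero.

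For their green edges, let $R_0^+$ be the bitwise disjunction of $R_0$ with the code of $p$ if $z$ has value $1$, and let $R_0^+=R_0$ otherwise. This is monotone in $z$ and $R_0$. It equals the code of $\gamma(i,t)$ if $\gamma(i,t)\le p$, and zero otherwise. If $p<g-1$, the green edges increment $p$, replace $R_0$ by $R_0^+$, and keep the rest. If $p=g-1$, they reset $p$, lower the flag, and replace $(R_3,R_2,R_1,R_0)$ by $(R_2,R_1,R_0^+,0)$.

The red edge of $z$ leads to a gadget for $p=\gamma(i,0)$, which depends only on $p$ and the flag. Its green edge leads to a gadget for $p=\delta(R_3,R_2,R_1)$. The three listed properties follow by induction on $t$, and for fixed $t$ by induction on $x_1$. Finally, let $v_0$ be a gadget that tests whether $R_1$ contains the halting state.
\end{proof}

Applying this to busy beaver machines, and to the halting problem, completes Theorem \ref{theo:main}(3).

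\section{Applications}\label{sec:application}

The purpose of the bound in \cite{pauly} was to decide statements that quantify over the parameters. By Proposition \ref{prop:turing}, this is impossible in general. It can be done for tame games.

\begin{corollary}\label{cor:decide}
For a tame parity game, a Presburger formula defining $W_{v_0}$ can be computed. Hence the first-order theory of $(\N,+,W_{v_0})$ is decidable, uniformly in the game.

For a separated game with any prefix-independent winning condition, a statement $\mathsf Q_1x_1\cdots\mathsf Q_Nx_N\ (x\in W_{v_0})$ with $\mathsf Q_j\in\{\exists,\forall\}$ keeps its truth value if each $x_j$ is restricted to $x_j\le\Lambda(m_j)+2^{m_j}-2$.
\end{corollary}
\begin{proof}
The pair $(\alpha,M)$ from Section \ref{sec:upper} is computable. List the classes of $\sim_{\alpha,M}$ in $\N^N$, pick a point in each, and solve the finite parity game obtained by unfolding the counters from that point. The second claim holds because $T_j$ and $P_j$ in Theorem \ref{theo:main}(1) do not depend on the other coordinates.
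\end{proof}

The motivating application concerned \emph{uniform chains} of strategies \cite{basset}. Such a chain $(\sigma_n)_{n\in\N}$ is given by a deterministic finite transducer with one counter, which starts at $n$ and is accessed as in our games. Write $\sigma\preceq\sigma'$ if $\sigma'$ earns at least the payoff of $\sigma$ against every strategy of the opponent. The chain $(\sigma_n)$ is dominated by $(\sigma'_k)$ if $\forall n\,\exists k\ \sigma_n\preceq\sigma'_k$.

The decidability of this relation in \cite[Corollary 20]{pauly} was derived from the exponential bound for two counters. The conclusion is nevertheless correct, and it needs only one-player games.

\begin{corollary}
Consider a perfect-information game on a finite graph with finitely many payoffs, each attained on an $\omega$-regular set of plays. For two uniform chains, the set $\{(n,k)\mid\sigma_n\preceq\sigma'_k\}$ is effectively Presburger definable. In particular, dominance between uniform chains is decidable.
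\end{corollary}
\begin{proof}
Two different plays are consistent with a common strategy of the opponent iff their first difference is a move of Player 1. So $\sigma_n\not\preceq\sigma'_k$ iff there are two such plays, consistent with $\sigma_n$ and $\sigma'_k$ respectively, of which the first has the higher payoff. A single player can choose the opponent's moves in both plays in lockstep, while the arena runs the two transducers. The remaining requirements form an $\omega$-regular condition on the pair of plays. The product with a deterministic parity automaton for this condition is a one-player parity game with two counters. It is tame, so Corollary \ref{cor:decide} applies.
\end{proof}

\section{Conclusion}

How large the parameters of a game may have to be is governed by how its counters interact. The exponential bound of \cite{pauly} holds if no path returns to a counter after using another. The optimal bound is doubly exponential for separated games and for tame games with two counters, triply exponential for tame games with at least three counters, and uncomputable in general.

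Our results concern the size of the parameters. They give elementary procedures for deciding whether a tame parity game is won for some parameter values, but we have not determined the complexity of this problem.

\begin{question}
What is the complexity of deciding whether $W_{v_0}\neq\emptyset$ for separated parity games, and for tame ones? Does it also increase between two and three counters in the tame case?
\end{question}

\end{document}
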